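# The Optimal Margins of Orthants, Boxes and Monomials in Euclidean Half Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Forster, Schmitt, Simon and Suttorp (2003) proved that the half intervals over $\{1,\dots,n\}$ have optimal margin $\frac{\pi}{2\ln n}+O(\frac1{(\ln n)^2})$. We extend this to every dimension. The products of $d$ half intervals have optimal margin $\frac1d\big(\frac{\pi}{2\ln n}+O(\frac1{(\ln n)^2})\big)$, where the hidden constant does not depend on $d$. For arbitrary axis-parallel boxes the same formula holds with $\pi/\sqrt2$ in place of $\pi$. The upper bounds come from a product rule for margins, applied to the Hilbert matrix one scale at a time. We also show that the optimal margin of monomials over $n\ge7$ variables lies between $\frac{\sqrt2}{n+6}$ and $\frac{\sqrt2}{n-6}$. This determines the sharp constant in a problem posed by the same authors.

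**Keywords:** Maximal margins, Euclidean half spaces, axis-parallel boxes, monomials, Hilbert matrix

## 1. Introduction

A kernel method represents instances by points in a Euclidean unit ball and concepts by half spaces. Its guarantees depend on the margin, the least distance from a point to the boundary of a half space. The optimal margin $\gamma_{\max}$ of a concept class therefore measures what the best kernel can do for that class. It also equals, up to a constant factor, the discrepancy studied in communication complexity (Linial and Shraibman, 2009).

Most classes have very small margin (Ben-David, Eiron and Simon, 2002). Upper bounds for explicit classes can be obtained from the operator norm (Forster, 2002) and more generally from semidefinite duality (Linial et al., 2007). Sharp constants, however, are known in few cases. Forster et al. (2003) found exact formulas for singletons and for half intervals. Their Theorem 6.1 gives

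$$\frac1{\gamma_{\max}(\text{HALF-INTERVALS}_n)}=\frac2\pi\ln n+O(1).\tag{1}$$

Srinivasan and Yehudayoff (2023) obtained the same constant for a complex version of discrepancy. They used the Hilbert matrix, following Kwapień and Pełczyński (1970). Bangachev et al. (2026) determined the margin of $k$-element sets asymptotically.

In higher dimensions, half intervals become *orthants* $\{x: x_1\le y_1,\dots,x_d\le y_d\}$. The margin is multiplicative when concepts are combined by parity (Lee, Shraibman and Špalek, 2008), but orthants are conjunctions. Exact factorizations of their matrix do not find the margin either. For fixed $d$, the incidence matrix of the orthants in $\{1,\dots,n\}^d$ has factorization norm of order $(\ln n)^d$ (Matoušek, Nikolov and Talwar, 2020), which for $d\geq2$ turns out to be far larger than $1/\gamma_{\max}$.

For monomials over $n$ variables, Forster et al. left a gap between $\Omega(1/n)$ and $O(1/\sqrt n)$ as an open problem. The order $1/n$ follows from a theorem of Braverman and Moitra (2013); see also Göös and Watson (2016). That theorem says that advantage $\epsilon$ for set disjointness requires $\Omega(\epsilon n)$ bits of communication, while a random hyperplane turns margin $\gamma$ into advantage $\Omega(\gamma)$ with $O(1)$ bits. This argument does not determine the constant. For orthants in $\{1,\dots,n\}^d$, combining it with (1) gives $1/\gamma_{\max}=\Omega(d+\ln n)$, and we know of no stronger earlier bound.

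We prove that for every grid $X=\{1,\dots,n_1\}\times\dots\times\{1,\dots,n_d\}$,

$$\frac1{\gamma_{\max}(\mathrm{ORTHANTS}_X)}=\frac2\pi\ln|X|+O(d),\qquad 
\frac1{\gamma_{\max}(\mathrm{BOXES}_X)}=\frac{2\sqrt2}\pi\ln|X|+O(d),$$

with absolute constants in the error terms. The case $d=1$ of the first formula is (1). Monomials are the boxes in a grid of side length two, where these error terms are too large to reveal the constant. A separate argument gives

$$\frac1{\gamma_{\max}(\mathrm{MONOMIALS}_n)}=\frac n{\sqrt2}+O(1).$$

Section 2 collects definitions. Section 3 bounds the margin of a conjunction in terms of certificates for its factors, and Section 4 constructs such certificates for half intervals. Orthants, boxes and monomials are treated in Sections 5, 6 and 7.

## 2. Notation and Preliminaries

We write $[n]=\{1,\dots,n\}$ and $z^+=\max(z,0)$. The all-ones vector is $\mathbf 1$, and $\mathbf 1_J$ is the indicator vector of $J$. For vectors and matrices, $\le$ is meant entrywise, while $\preceq$ is the semidefinite order. The symbol $\mathbb E$ denotes a uniform average. The letter $C$ denotes absolute constants that may change from line to line.

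DEFINITION 2.1. *An embedding of $M\in\{-1,1\}^{X\times Y}$ with margin $\gamma>0$ consists of vectors $u_x,v_y$ of Euclidean norm at most one with $M_{xy}\langle u_x,v_y\rangle\ge\gamma$ for all $x,y$. The dimension is unrestricted. The largest possible margin is $\gamma_{\max}(M)$.*

We identify a concept class with the matrix whose entry at $(x,c)$ is $1$ if $x\in c$ and $-1$ otherwise. Passing to a submatrix cannot decrease $\gamma_{\max}$.

A *grid* is a set $X=[n_1]\times\dots\times[n_d]$ with all $n_i\ge2$. The class $\mathrm{ORTHANTS}_X$ consists of the sets $\{x\in X:x\le y\}$ with $y\in X$. The class $\mathrm{BOXES}_X$ consists of the sets $\{x\in X:y'\le x\le y\}$ with $y'\le y$ in $X$.

For a positive semidefinite matrix $S$ and a real matrix $Z$ of the same size, we write $Z\ll S$ if

$$|f^\top Zg|^2\le(f^\top Sf)(g^\top Sg)\quad\text{for all real vectors }f,g .$$

Equivalently, $Z=S^{1/2}Z_0S^{1/2}$ for some $Z_0$ of operator norm at most one. Hence $Z\ll S$ and $Z'\ll S'$ imply $Z\otimes Z'\ll S\otimes S'$. If the sizes agree, the Cauchy–Schwarz inequality also gives $Z+Z'\ll S+S'$.

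For a family of vectors $u=(u_x)$, put $S[u]=\sum_{x,x'}S_{xx'}\langle u_x,u_{x'}\rangle$. Applying the definition of $\ll$ to each coordinate of the vectors shows that

$$Z\ll S\quad\Longrightarrow\quad\sum_{x,y}Z_{xy}\langle u_x,v_y\rangle\le\frac{S[u]+S[v]}2.\tag{2}$$

We use one result of Forster et al. (2003, Section 6, applied to $2n$ points). Let $\theta_l=\frac{\pi(2l-1)}{2n}$ and $c_l=\frac1{n\sin(\theta_l/2)}$ for $l\in[n]$. Then, for all integers $|k|<2n$,

$$\sum_{l=1}^nc_l\sin\big(\theta_l(k+\tfrac12)\big)=\operatorname{sign}(k+\tfrac12),\qquad\text{and}\qquad\Gamma_n:=\sum_{l=1}^nc_l\le\frac2\pi\ln(4n)+2.\tag{3}$$

## 3. An Upper Bound on the Margins of Conjunctions

Let $M_i\in\{-1,1\}^{m_i\times m_i}$ for $i\in[d]$, and let $Q=[m_1]\times\dots\times[m_d]$. The *conjunction* of these matrices is the matrix $M\in\{-1,1\}^{Q\times Q}$ with $M_{xy}=1$ exactly when $(M_i)_{x_iy_i}=1$ for all $i$.

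Forster's method amounts to applying (2) to a matrix with the signs of $M$, taking for $S$ a multiple of the identity. We keep $S$ general, so that the bounds from different scales can later be added without loss. As in the lower bounds for disjointness (Razborov, 1992; Bar-Yossef et al., 2004), we give weight only to pairs that fail in at most one coordinate. A matrix $B$ acts on one coordinate and a matrix $A$ on each of the others. Some entries of $B$ may have the wrong sign, and a third matrix $\tilde A$ compensates for them.

DEFINITION 3.1. *Let $M\in\{-1,1\}^{m\times m}$ and $\varepsilon,\kappa>0$. An $(\varepsilon,\kappa)$-certificate for $M$ consists of real $m\times m$ matrices $A,\tilde A,B$ and positive semidefinite matrices $\Psi,\Phi$ with the following properties.*

* (C1) *$A$ is doubly stochastic, and the entries of $B$ sum to zero.*
* (C2) *If $M_{xy}=-1$, then $A_{xy}=\tilde A_{xy}=0$ and $B_{xy}\le0$.*
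* (C3) *If $M_{xy}=1$, there is a real number $z=z_{xy}$ with $B_{xy}\ge-zA_{xy}$ and $\tilde A_{xy}\ge(1+z^+/\varepsilon)\,e^{\kappa z}A_{xy}$.*
* (C4) *$A\ll\Psi$, $\tilde A\ll\Psi$ and $B\ll\Phi$.*

*The mass of the certificate is $\mu=\frac1m\sum_{M_{xy}=-1}|B_{xy}|$.*

THEOREM 3.1. *Suppose that each $M_i$ has an $(\varepsilon,\kappa)$-certificate $(A_i,\tilde A_i,B_i,\Psi_i,\Phi_i)$ of mass $\mu_i$. Let $M$ be the conjunction of the $M_i$, and put*

$$S=\sum_{i=1}^d\Psi_1\otimes\dots\otimes\Phi_i\otimes\dots\otimes\Psi_d+\varepsilon\,\Psi_1\otimes\dots\otimes\Psi_d .$$

*If vectors $u_x,v_y$ of arbitrary lengths satisfy $M_{xy}\langle u_x,v_y\rangle\ge\gamma>0$ for all $x,y\in Q$, then*

$$2\gamma\sum_{i=1}^d\mu_i\le\frac{S[u]+S[v]}{2|Q|}.$$

*Proof.* Let

$$W=\sum_{i=1}^dA_1\otimes\dots\otimes B_i\otimes\dots\otimes A_d+\varepsilon\,\tilde A_1\otimes\dots\otimes\tilde A_d .$$

By (C4), $W\ll S$. We check that $W_{xy}M_{xy}\ge0$ for all $x,y$.

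Suppose $M_{xy}=1$, and let $z_1,\dots,z_d$ be given by (C3). Then

$$W_{xy}\ge\Big(-\sum_iz_i+\varepsilon\,e^{\kappa\sum_iz_i}\prod_i(1+z_i^+/\varepsilon)\Big)\prod_i(A_i)_{x_iy_i}.$$

If $\sum_iz_i\le0$, both terms in the parentheses are nonnegative. Otherwise the second term is at least $\sum_iz_i^+$. In both cases $W_{xy}\ge0$.

If $(x,y)$ fails in two or more coordinates, then $W_{xy}=0$ by (C2). If it fails only in coordinate $i$, then $W_{xy}=(B_i)_{x_iy_i}\prod_{j\ne i}(A_j)_{x_jy_j}\le0$.

The negative entries of $W$ therefore sum to $-|Q|\sum_i\mu_i$. The sum of all entries is nonnegative, by (C1) and because $\tilde A_i\ge0$. Hence $\sum_{x,y}|W_{xy}|\ge2|Q|\sum_i\mu_i$. Since $W_{xy}\langle u_x,v_y\rangle\ge\gamma|W_{xy}|$, the theorem follows from (2). □

If $\Psi_i$ depends on a parameter and $\Phi_i$ is its derivative, then the first part of $S$ is the derivative of $\Psi_1\otimes\dots\otimes\Psi_d$. Integration over the parameter will therefore cost no factor of $d$.

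## 4. A Decomposition of the Hilbert Matrix

For $f\in\ell^2(\mathbb Z)$ let $\hat f(\theta)=\sum_kf(k)e^{ik\theta}$. For a weight $\phi\ge0$ put

$$\|f\|_\phi^2=\frac1{2\pi}\int_{-\pi}^\pi|\hat f(\theta)|^2\phi(\theta)\,d\theta .$$

Vectors in $\mathbb R^m$ are extended to $\mathbb Z$ by zero. Parseval's identity and the Cauchy–Schwarz inequality give $|\langle f,g\rangle|\le\|f\|_\phi\|g\|_{1/\phi}$ for positive $\phi$. They also show that, for every integer $s$ and summable $h$,

$$|\hat h|\le\phi\quad\Longrightarrow\quad\Big|\sum_{x,y}f(x)\,h(y+s-x)\,g(y)\Big|\le\|f\|_\phi\|g\|_\phi.\tag{4}$$

Write $\sigma=|\sin(\theta/2)|$. For $r>0$ let $\lambda=2\operatorname{arsinh}r$ and

$$G_r(k)=\frac{e^{-\lambda|k|}}{\pi\sqrt{1+r^2}},\qquad\text{so that}\qquad\hat G_r(\theta)=\frac r{\pi(r^2+\sigma^2)}.$$

For a parameter $\rho>0$, which we suppress from the notation, define

$$G(k)=\int_0^1G_{\rho/\omega^2}(k)\,d\omega,\qquad\beta(k)=G(k)-G(k+1),$$

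$$\psi(\theta)=\frac2\pi\int_0^1\arctan\frac\rho{\omega^2\sigma}\,d\omega,\qquad q=|\hat\beta|,\qquad\chi=(\psi^{-1/2}-1)^2 .$$

Integrating $\beta(k)$ against $d\rho/\rho$ gives the Hilbert kernel $\frac1{\pi(k+1/2)}$, so $\beta$ is the part of that kernel at scale $1/\rho$. The averaging over $\omega$ makes $\psi$ decay slowly, which is needed in part (c) below.

LEMMA 4.1. *Let $0<\rho\le1$.*

(a) *For $k\ge0$ we have $\beta(k)=-\beta(-1-k)>0$. Moreover $\sum_kG(k)\le1/\rho$ and*
$$\max\Big(\frac1{14},\frac1\pi-\sqrt\rho\Big)\le G(0)\le\frac1\pi .$$

(b) *We have $q=\rho\,\partial\psi/\partial\rho$, $\;q\le\psi\le1$ and $|\widehat{\beta^+}|\le\psi$.*

(c) *For every finite interval $J\subset\mathbb Z$,*
$$\|\mathbf 1_J\|_q^2\le C\sqrt{|J|/\rho},\qquad\|\mathbf 1_J\|_\chi^2\le C/\rho,\qquad\|G\|_{1/\psi}^2\le C/\rho .$$

*Proof.* (a) The function $G$ is positive, even and strictly decreasing in $|k|$, and $\hat G(0)=1/(3\pi\rho)$. For $r=\rho/\omega^2$, the number $(1+r^2)^{-1/2}$ is at most $1$, at least $\omega^2/\sqrt2$, and at least $1-\min(1,r)$. Integrating over $\omega$ gives the bounds on $G(0)$.

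(b) We have $q=2\sigma\hat G$, and

$$2\sigma\hat G_r=\frac2\pi\,\frac{r\sigma}{r^2+\sigma^2}=r\frac\partial{\partial r}\Big(\frac2\pi\arctan\frac r\sigma\Big)\le\frac2\pi\arctan\frac r\sigma .$$

The sequence $G_r(k)-G_r(k+1)$, restricted to $k\ge0$, is geometric. Its Fourier transform has modulus $G_r(0)\,r/\sqrt{r^2+\sigma^2}\le\frac1\pi\arctan\frac r\sigma$. Now set $r=\rho/\omega^2$ and integrate over $\omega$.

(c) Put $\xi=\sigma/\rho$. The formulas above give $q\le\xi$ and $1-\psi\le\xi$. Restricting the integral for $\psi$ to $\omega^2\le1/\xi$ gives $\psi\ge\frac12\min(1,\xi^{-1/2})$. Consequently

$$q\le\xi^{1/2},\qquad\max(\chi,\;q^2/\psi)\le4\min(\xi^2,\xi^{1/2}).$$

Also $|\hat{\mathbf 1}_J|\le\min(|J|,1/\sigma)$, $\hat G=q/(2\sigma)$, and $|\theta|/\pi\le\sigma\le|\theta|/2$ on $[-\pi,\pi]$. The three bounds now follow from

$$\int_{-\pi}^\pi\min(|J|^2,\sigma^{-2})\,\xi^{1/2}d\theta\le C\sqrt{|J|/\rho},\qquad\int_{-\pi}^\pi\sigma^{-2}\min(\xi^2,\xi^{1/2})\,d\theta\le C/\rho.\qquad\square$$

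Now let $m$ be a power of two. Put $\mathbf e=\mathbf 1/\sqrt m\in\mathbb R^m$ and $\Pi=I-\mathbf e\mathbf e^\top$. For $\tau>0$, let $K=K(\tau)$ be the power of two with $K\le e^{\tau/16}<2K$. For $0<\tau<\ln m$ set

$$\rho=e^\tau/m,\qquad L=m/K,\qquad w=1-e^{-\tau/8},$$

and define the symmetric matrix $\Psi=\Psi(\tau)$ by

$$f^\top\Psi f=\langle\mathbf e,f\rangle^2+w\|\Pi f\|_\psi^2.\tag{5}$$

Then $\mathbf e\mathbf e^\top\preceq\Psi\preceq I$. A dot denotes differentiation in $\tau$. By Lemma 4.1(b),

$$f^\top\dot\Psi f=w\|\Pi f\|_q^2+\dot w\|\Pi f\|_\psi^2\ge0.\tag{6}$$

The choice of $K$ gives

$$\frac1{\rho m}\le K^{-16},\qquad\frac1{\rho L}\le K^{-15},\qquad1-w\le K^{-2},\qquad\dot w\ge\frac1{32K^2}.\tag{7}$$

THEOREM 4.1. *There is an absolute constant $\tau_0$ with the following property. Let $\tau_0\le\tau<\ln m$, and let $M\in\{-1,1\}^{m\times m}$ have $M_{xy}=1$ exactly when $x\le y+2L$. Then $M$ has a $(K^{-1},2K^{-2})$-certificate with $\Psi$ as in (5), $\Phi=\dot\Psi$, and mass*

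$$\mu\ge\frac1\pi-\sqrt\rho-\frac2K .$$

*Proof.* We freely use inequalities that hold once $K$ exceeds an absolute constant. This determines $\tau_0$.

*Construction.* Split $[m]$ into consecutive intervals $J_1,\dots,J_K$ of length $L$. Put $\mathbf e_k=\mathbf 1_{J_k}/\sqrt L$, $a=\mathbf 1_{J_1}/L$ and $b=\mathbf 1_{J_K}/L$. The matrix $M$ equals $1$ on the set

$$T=(J_1\times[m])\cup([m]\times J_K).$$

For an $m\times m$ matrix $Z$, let

$$Z^\circ=(I-a\mathbf 1^\top)Z(I-\mathbf 1b^\top)=Z-(Z\mathbf 1)b^\top-a(\mathbf 1^\top Z)+(\mathbf 1^\top Z\mathbf 1)ab^\top.\tag{8}$$

All row and column sums of $Z^\circ$ vanish, and $Z^\circ=Z$ outside $T$.

For $j\in[K]$, consider the permutation of $[K]$ that sends $1$ to $j$, sends $j+1$ to $K$ if $j<K$, and sends every other $k$ to $k-1$. Let $R_{kl}$ be the fraction of these $K$ permutations that send $k$ to $l$. Then $R$ is doubly stochastic, all entries of its first row and last column equal $1/K$, and $R_{kl}=0$ for $l<k-1$. Hence

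$$A_0=\sum_{k,l}R_{kl}\,\mathbf e_k\mathbf e_l^\top$$

is doubly stochastic, equals $1/m$ on $T$, and vanishes where $M=-1$.

Finally, let

$$H_{xy}=\beta(y+2L-x),\qquad P_{xy}=H_{xy}^+,\qquad N_{xy}=G(1+2L-x)\,b_y+a_x\,G(y+2L-m).$$

The entries of $H$ have the signs of $M$, and $N$ is supported on $T$. The certificate is

$$B=wH^\circ,\qquad A=A_0+K^{-3}P^\circ,\qquad\tilde A=A+2KN-K^{-5}P .$$

*Claim 1: Conditions (C1), (C2) and (C3) hold.*

The row and column sums of $P$ are at most $G(0)\le1$. So (8) gives $P^\circ\ge P-\frac2L\mathbf 1_T$, and hence

$$A\ge K^{-3}P+\frac1{2m}\mathbf 1_T\ge0.\tag{9}$$

Conditions (C1) and (C2) now follow from the construction.

The row and column sums of $H$ telescope, which gives $(H\mathbf 1)_x\le G(1+2L-x)$ and $(\mathbf 1^\top H)_y\le G(y+2L-m)$. Pairing $k$ with $-1-k$ shows that

$$\mathbf 1^\top H\mathbf 1=\sum_{k\ge0}\beta(k)\Big((m-|k-2L|)^+-(m-k-1-2L)^+\Big)\ge0.\tag{10}$$

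Thus $H^\circ\ge H-N$ by (8).

Fix an entry with $M_{xy}=1$. By (9), $A_{xy}>0$. Put $\nu=N_{xy}/A_{xy}$, $p=K^{-3}P_{xy}/A_{xy}$ and $z=\nu-p$. Since $K^{-3}\le w\le1$, we have $B_{xy}\ge w(P_{xy}-N_{xy})\ge-zA_{xy}$. From (9) and $N\le\mathbf 1_T/L$ we get $0\le p\le1$ and $0\le\nu\le2K$. With $\kappa=2K^{-2}$ it follows that

$$\begin{aligned}(1+Kz^+)e^{\kappa z}&\le(1+K\nu)(1+4K^{-2}\nu)(1-K^{-2}p)\\&\le(1+2K\nu)(1-K^{-2}p)\le1+2K\nu-K^{-2}p=\tilde A_{xy}/A_{xy}.\end{aligned}$$

This is (C3).

*Claim 2: The mass satisfies the stated bound, and $\mathbf e^\top P\mathbf e\ge1/15$.*

For $x>2L$, the negative entries in row $x$ of $H$ have total absolute value $G(0)-G(x-2L-1)$. By Lemma 4.1(a) and (7), all negative entries of $H$ together have absolute value $m\mu_H$, where

$$1\ge\mu_H\ge\Big(1-\frac2K\Big)G(0)-\frac1{\rho m}\ge G(0)-\frac1K .$$

Therefore $\mu=w\mu_H\ge G(0)-2/K\ge1/\pi-\sqrt\rho-2/K$. By (10), $\mathbf e^\top P\mathbf e\ge\mu_H\ge1/15$.

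*Claim 3: Every $f\in\mathbb R^m$ satisfies*

$$\sum_{k=1}^K\langle\mathbf e_k,f\rangle^2\le(1+K^{-2})\|f\|_\psi^2,\qquad\max(|\langle a,f\rangle|,|\langle b,f\rangle|)\le\frac2{\sqrt L}\|f\|_\psi.\tag{11}$$

Let $\tilde f\in\ell^2(\mathbb Z)$ have Fourier transform $\psi^{1/2}\hat f$, so that $\|\tilde f\|_2=\|f\|_\psi$. By Lemma 4.1(c),

$$|\langle\mathbf e_k,f-\tilde f\rangle|\le\|\mathbf e_k\|_\chi\|\tilde f\|_2\le C(\rho L)^{-1/2}\|f\|_\psi .$$

The $\mathbf e_k$ are orthonormal. Bessel's inequality for $\tilde f$, the triangle inequality and (7) give

$$\Big(\sum_k\langle\mathbf e_k,f\rangle^2\Big)^{1/2}\le(1+CK^{-7})\|f\|_\psi .$$

Both parts of (11) follow.

*Claim 4: $B\ll\dot\Psi$.*

Since $B$ has zero row and column sums, it suffices by (6) to consider $f,g\perp\mathbf e$. By (4) and (8),

$$|f^\top Bg|\le w\,\|f-\langle a,f\rangle\mathbf 1\|_q\,\|g-\langle b,g\rangle\mathbf 1\|_q .$$

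Lemma 4.1(c), (7) and (11) give

$$|\langle a,f\rangle|\,\|\mathbf 1\|_q\le CL^{-1/2}(m/\rho)^{1/4}\|f\|_\psi\le CK^{-7/2}\|f\|_\psi\le K^{-3}\|f\|_\psi .$$

Using $q\le\psi$ and $\dot w\ge3K^{-3}$, we obtain

$$w\|f-\langle a,f\rangle\mathbf 1\|_q^2\le w\|f\|_q^2+3K^{-3}\|f\|_\psi^2\le f^\top\dot\Psi f .$$

The same argument applies to $g$.

*Claim 5: $A\ll\Psi$.*

Subtract $1/K$ from each entry of the first row of $R$, and then from each entry of the last column. This does not change the bilinear form of $R$ on vectors whose coordinates sum to zero. The resulting matrix has absolute row and column sums at most $1-1/K$, so its operator norm is at most $1-1/K$. By (11), for $f,g\perp\mathbf e$,

$$|f^\top A_0g|\le(1-K^{-1})(1+K^{-2})\|f\|_\psi\|g\|_\psi .$$

Since $\|\mathbf 1\|_\psi\le\sqrt m$, (11) also gives $\|f-\langle a,f\rangle\mathbf 1\|_\psi\le3\sqrt K\|f\|_\psi$, and likewise with $b$. By (4) and Lemma 4.1(b), $|f^\top P^\circ g|\le9K\|f\|_\psi\|g\|_\psi$. Together with $w\ge1-K^{-2}$, these bounds yield

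$$|f^\top Ag|\le\Big(1-\frac1{2K}\Big)w\|f\|_\psi\|g\|_\psi\qquad(f,g\perp\mathbf e).\tag{12}$$

The claim follows from (5), (12) and $A\mathbf e=A^\top\mathbf e=\mathbf e$.

*Claim 6: $\tilde A\ll\Psi$.*

For all $f,g\in\mathbb R^m$, Lemma 4.1(c), (7) and (11) give

$$|f^\top Ng|\le\frac4{\sqrt L}\|G\|_{1/\psi}\|f\|_\psi\|g\|_\psi\le K^{-7}\|f\|_\psi\|g\|_\psi .$$

Let $E=\tilde A-A=2KN-K^{-5}P$. By (4), Claim 2 and $\|\mathbf e\|_\psi\le1$,

$$|f^\top Eg|\le2K^{-5}\|f\|_\psi\|g\|_\psi,\qquad-1\le\mathbf e^\top E\mathbf e\le-K^{-5}/16 .$$

Associate with $f$ the vector $\bar f=(|\langle\mathbf e,f\rangle|,\ \sqrt w\,\|\Pi f\|_\psi)^\top\in\mathbb R^2$. Its squared length is $f^\top\Psi f$. Splitting $f$ and $g$ into their components along and orthogonal to $\mathbf e$, and using (12), we get

$$|f^\top\tilde Ag|\le\bar f^\top D\,\bar g,\qquad D=\begin{pmatrix}1-K^{-5}/16&4K^{-5}\\4K^{-5}&1-K^{-1}/4\end{pmatrix}.$$

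We have $D\preceq I$ because $K^{-6}/64\ge16K^{-10}$. As $D$ is symmetric with nonnegative entries, its operator norm is at most one. This proves Claim 6 and completes (C4). □

## 5. The Optimal Margins of Orthant Concept Classes

Theorem 4.1 shifts the concepts against the instances by an amount that depends on the scale. To accommodate all these shifts, we slide a window along the diagonal of the grid.

Let $m_1,\dots,m_d$ be powers of two, $m=\max_im_i$ and $Q=[m_1]\times\dots\times[m_d]$. For $t\in\{0,\dots,m\}$ define the offset $o(t)=(\lfloor tm_i/m\rfloor)_{i\in[d]}$. Each window $o(t)+Q$ lies in $[2m_1]\times\dots\times[2m_d]$. For vectors $u^t_x$, indexed by $0\le t\le m$ and $x\in Q$, put

$$\mathcal N(u)=\mathbb E_t\Big(\mathbb E_x\|u_x^t\|^2-\tfrac12\|\mathbb E_xu_x^t\|^2\Big).$$

The subtracted term will be needed only for boxes.

LEMMA 5.1. *Let $\gamma>0$, and let $u^t_x,v^t_y$ be vectors of arbitrary lengths. Suppose that $\langle u_x^t,v_y^{t'}\rangle\ge\gamma$ whenever $o(t)+x\le o(t')+y$, and that $\langle u_x^t,v_y^{t'}\rangle\le-\gamma$ otherwise. Then*

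$$\gamma\Big(\frac2\pi\ln|Q|-Cd\Big)\le\sqrt{\mathcal N(u)\,\mathcal N(v)}.$$

*Proof.* We may enlarge $\tau_0$ so that $32e^{-\tau_0/16}\le1/2$. If $\ln m\le\tau_0$, the left side is negative for a suitable $C$, so assume $\ln m>\tau_0$.

Fix $\tau\in[\tau_0,\ln m)$. Call coordinate $i$ *active* if $\tau<\ln m_i$. Let $s=2m/K$ and $0\le t\le m-s$. The $i$th coordinate of $o(t+s)-o(t)$ is always nonnegative, and it equals $2m_i/K$ when $i$ is active. The signs of $\langle u^t_x,v^{t+s}_y\rangle$ thus form a conjunction, whose factors have the following certificates.

* For an active coordinate, use Theorem 4.1 with $m_i$ in place of $m$.
* For an inactive coordinate, the factor has ones on its diagonal. Use $A_i=\tilde A_i=\Psi_i=I$ and $B_i=\Phi_i=0$, with mass zero.

All these certificates have parameters $(K^{-1},2K^{-2})$, and they do not depend on $t$. Put $\boldsymbol\Psi=\Psi_1\otimes\dots\otimes\Psi_d$ and

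$$F(\tau)=\mathbb E_t\,\frac{\boldsymbol\Psi[u^t]+\boldsymbol\Psi[v^t]}{2|Q|}.$$

Except at the points $\tau=\ln m_i$, the function $F$ is continuously differentiable and the matrix $S$ of Theorem 3.1 equals $\dot{\boldsymbol\Psi}+\boldsymbol\Psi/K$. At those points $F$ can only jump upwards, since $\Psi_i\preceq I$.

Apply Theorem 3.1 to $u^t,v^{t+s}$, sum over $0\le t\le m-s$, and divide by $m+1$. Since $S\succeq0$, the missing windows can be added on the right side. We obtain

$$2\gamma\Big(1-\frac2K\Big)\sum_{i\text{ active}}\mu_i\le\dot F+\frac FK.\tag{13}$$

Multiply (13) by

$$\zeta(\tau)=\exp\Big(-\int_\tau^\infty\frac{d\tau'}{K(\tau')}\Big),\qquad\text{which satisfies}\qquad\frac12\le1-32e^{-\tau/16}\le\zeta(\tau)\le1 .$$

Apart from finitely many points, the right side becomes the derivative of $\zeta F$. The bounds $\mathbf 1\mathbf 1^\top/|Q|\preceq\boldsymbol\Psi\preceq I$ give

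$$\tfrac12\mathbb E_t\big(\|\mathbb E_xu^t_x\|^2+\|\mathbb E_yv^t_y\|^2\big)\le F\le\tfrac12\mathbb E_t\big(\mathbb E_x\|u^t_x\|^2+\mathbb E_y\|v^t_y\|^2\big).$$

So the integral of the right side over $[\tau_0,\ln m)$ is at most

$$\sup F-\tfrac12F(\tau_0)\le\frac{\mathcal N(u)+\mathcal N(v)}2 .$$

On the left side, each coordinate with $\ln m_i>\tau_0$ contributes at least

$$2\gamma\int_{\tau_0}^{\ln m_i}\Big(\frac1\pi-Ce^{-\tau/16}-\sqrt{e^\tau/m_i}\Big)d\tau\ge\gamma\Big(\frac2\pi\ln m_i-C\Big).$$

The other coordinates contribute zero, which obeys the same lower bound. Hence

$$\gamma\Big(\frac2\pi\ln|Q|-Cd\Big)\le\frac{\mathcal N(u)+\mathcal N(v)}2 .$$

The hypothesis is unchanged if $u,v$ are replaced by $cu,v/c$. Optimizing over $c>0$ proves the lemma. □

THEOREM 5.1. *For every $d\ge1$ and every $d$-dimensional grid $X$,*

$$\left|\frac1{\gamma_{\max}(\mathrm{ORTHANTS}_X)}-\frac2\pi\ln|X|\right|\le Cd .$$

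*Proof.* We first bound the margin from above. Fix all coordinates with $n_i<4$, and shrink each remaining side to the largest length $4m_i$ with $m_i$ a power of two. (The factor four leaves room for Section 6.) This passes to a submatrix, and $\ln|Q|\ge\ln|X|-d\ln8$. If no coordinate remains, the bound is trivial. Given an embedding with margin $\gamma$, apply Lemma 5.1 to $u^t_x=u_{o(t)+x}$ and $v^t_y=v_{o(t)+y}$. Since $\mathcal N(u),\mathcal N(v)\le1$, we get $1/\gamma\ge\frac2\pi\ln|X|-Cd$.

For the other direction we combine the embeddings of Forster et al. for half intervals. With the notation of (3), define vectors in $\mathbb R^{2n}$ by

$$f_x=\big(\sqrt{c_l}\cos\theta_l(x-\tfrac12),\ \sqrt{c_l}\sin\theta_l(x-\tfrac12)\big)_{l\in[n]},\qquad g_y=\big(\sqrt{c_l}\sin\theta_ly,\ -\sqrt{c_l}\cos\theta_ly\big)_{l\in[n]}.\tag{14}$$

They have squared length $\Gamma_n$, and $\langle f_x,g_y\rangle=\operatorname{sign}(y-x+\frac12)$ for $0\le x,y\le n$. Using $n=n_i$ in coordinate $i$, set

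$$u_x=(f_{x_1},\dots,f_{x_d},\sqrt{d-1}),\qquad v_y=(g_{y_1},\dots,g_{y_d},-\sqrt{d-1}).$$

Then $\langle u_x,v_y\rangle=1-2\,|\{i:x_i>y_i\}|$. Normalizing gives

$$1/\gamma_{\max}\le\sum_i\Gamma_{n_i}+d-1\le\frac2\pi\ln|X|+Cd.\qquad\square$$

## 6. The Optimal Margins of Box Concept Classes

A box is defined by twice as many inequalities as an orthant. Asymptotically this costs a factor of exactly $\sqrt2$ in the margin.

THEOREM 6.1. *For every $d\ge1$ and every $d$-dimensional grid $X$,*

$$\left|\frac1{\gamma_{\max}(\mathrm{BOXES}_X)}-\frac{2\sqrt2}\pi\ln|X|\right|\le Cd .$$

*Proof.* For the upper bound on the margin, reduce to $n_i=4m_i$ as before. For $x\in[2m_1]\times\dots\times[2m_d]$ define

$$r^+(x)=(2m_i+x_i)_i,\qquad r^-(x)=(2m_i+1-x_i)_i .$$

The box with corners $r^-(y')$ and $r^+(y)$ contains $r^+(x)$ exactly when $x\le y$. It contains $r^-(x)$ exactly when $x\le y'$.

Take an embedding with margin $\gamma$. For $y',y\in Q$, let $V^t(y',y)$ be the vector of the box with corners $r^-(o(t)+y')$ and $r^+(o(t)+y)$. Put

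$$u_x^{\pm,t}=u_{r^\pm(o(t)+x)},\qquad v_y^{+,t}=\mathbb E_{y'}V^t(y',y),\qquad v_{y'}^{-,t}=\mathbb E_yV^t(y',y).$$

Both pairs $(u^+,v^+)$ and $(u^-,v^-)$ satisfy the hypothesis of Lemma 5.1.

Let $\bar V^t$ be the mean of $V^t$. As functions on $Q\times Q$, the three terms $\bar V^t$, $v^{+,t}-\bar V^t$ and $v^{-,t}-\bar V^t$ are the projections of $V^t$ onto mutually orthogonal subspaces. Therefore

$$\mathbb E_y\|v_y^{+,t}\|^2+\mathbb E_{y'}\|v_{y'}^{-,t}\|^2-\|\bar V^t\|^2\le\mathbb E_{y',y}\|V^t(y',y)\|^2\le1 .$$

Averaging over $t$ gives $\mathcal N(v^+)+\mathcal N(v^-)\le1$. One of these two numbers is at most $1/2$, and $\mathcal N(u^\pm)\le1$. Lemma 5.1 now gives $\gamma(\frac2\pi\ln|X|-Cd)\le1/\sqrt2$.

For the construction we first show that the vectors in (14) satisfy $\langle g_y,g_{y'}\rangle\ge0$ for $0\le y,y'\le n$. This scalar product is $\Delta(|y-y'|)$, where $\Delta(k)=\sum_lc_l\cos\theta_lk$. We have $\Delta(n)=0$. For $0\le k<n$ and $\varphi=\frac{\pi(2k+1)}{4n}$,

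$$\Delta(k)-\Delta(k+1)=\frac2n\sum_{l=1}^n\sin\big((2l-1)\varphi\big)=\frac{2\sin^2(n\varphi)}{n\sin\varphi}\ge0 .$$

So $\Delta\ge0$ on $\{0,\dots,n\}$, and hence $\|g_y-g_{y'}\|^2\le2\Gamma_n$.

Represent the point $x$ and the box with corners $y'\le y$ by

$$u=(f_{x_1},\dots,f_{x_d},\sqrt{2d-1}),\qquad v=(g_{y_1}-g_{y_1'-1},\dots,g_{y_d}-g_{y_d'-1},-\sqrt{2d-1}).$$

Then $\langle u,v\rangle=1-2\,|\{i:x_i\notin[y_i',y_i]\}|$. With $\Gamma=\sum_i\Gamma_{n_i}+2d$, we have $\|u\|^2\le\Gamma$ and $\|v\|^2\le2\Gamma$. Thus $1/\gamma_{\max}\le\sqrt2\,\Gamma\le\frac{2\sqrt2}\pi\ln|X|+Cd$. □

## 7. Monomials

We encode an assignment as $x\in\{-1,1\}^n$ and a monomial as $c\in\{-1,0,1\}^n$, with zeros for absent variables. If $c$ has $k$ literals and $x$ violates $j$ of them, then $\langle x,c\rangle=k-2j$. The corresponding entry of $\mathrm{MONOMIALS}_n$ is $1$ exactly when $j=0$.

Forster et al. (2003, Section 8) used this linear expression to obtain margin $1/n$ with inhomogeneous half spaces. A feature map of degree four does better, even with homogeneous half spaces, and is asymptotically optimal.

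THEOREM 7.1. *For $n\ge7$,*

$$\frac{\sqrt2}{n+6}\le\gamma_{\max}(\mathrm{MONOMIALS}_n)\le\frac{\sqrt2}{n-6}.$$

*Proof.* We begin with the embedding. For a monomial $c$ with $k$ literals, put

$$\bar x=\frac{(x,2)}{\sqrt{n+4}},\qquad\bar c=\frac{(c,1)}{\sqrt{k+1}},\qquad h=\frac2{n+4},\qquad p=\frac{k^2+2k+2}{(n+4)(k+1)}.$$

The vectors $\bar x,\bar c$ have unit length. The number

$$z=\langle\bar x,\bar c\rangle^2=\frac{(k+2-2j)^2}{(n+4)(k+1)}$$

equals $p+h$ if $j=0$, and lies in $[0,p-h]$ if $1\le j\le k$. Also $h\le p\le1$. Define

$$\phi_x=\frac{(1,\ \bar x\otimes\bar x)}{\sqrt2},\qquad a_c=\frac{(-p,\ \bar c\otimes\bar c)}{\sqrt{1+p^2}},\qquad b_c=\frac{(1,\ p\,\bar c\otimes\bar c)}{\sqrt{1+p^2}}.$$

These are unit vectors, and $a_c\perp b_c$. So $u_x=\phi_x\otimes\phi_x$ and $v_c=(a_c\otimes b_c+b_c\otimes a_c)/\sqrt2$ are unit vectors as well. They satisfy

$$\sqrt2\,\langle u_x,v_c\rangle=\frac{(z-p)(1+pz)}{1+p^2}.$$

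At $z=p+h$ the right side is at least $h$. At $z=p-h$ it is at most $-h(1-h/2)$. At $z=0$ it equals $-p/(1+p^2)$, which is at most $-h/(1+h^2)\le-h(1-h/2)$. By convexity in $z$, the bound $-h(1-h/2)$ holds throughout $[0,p-h]$. The margin is therefore at least

$$\frac{h(1-h/2)}{\sqrt2}=\frac{\sqrt2\,(n+3)}{(n+4)^2}\ge\frac{\sqrt2}{n+6}.$$

For the upper bound, take any embedding with margin $\gamma$ and write its Fourier–Walsh expansion

$$u_x=\sum_{S\subseteq[n]}\hat u_S\prod_{i\in S}x_i .$$

Let $\alpha_l=\sum_{|S|=l}\|\hat u_S\|^2$. By Parseval's identity, $\sum_l\alpha_l\le1$.

Fix $1\le k\le n$, a real number $0\le s\le k/2$, and a monomial $c$ with $k$ literals. Let $U_j$ be the mean of $u_x$ over the assignments that violate exactly $j$ literals of $c$. Then

$$U_0=\sum_S\hat u_S\prod_{i\in S}c_i,\qquad U_1=\sum_S\Big(1-\frac{2|S|}k\Big)\hat u_S\prod_{i\in S}c_i .$$

Since $\langle U_0,v_c\rangle\ge\gamma$ and $\langle U_1,v_c\rangle\le-\gamma$,

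$$(k-s)\gamma\le\Big\|\Big(\frac k2-s\Big)U_0-\frac k2U_1\Big\|=\Big\|\sum_S(|S|-s)\,\hat u_S\prod_{i\in S}c_i\Big\|.$$

Square this and average over all monomials with $k$ literals. The cross terms vanish because the signs of the literals are independent and uniform. A fixed set $S$ lies in the support of $c$ with probability at most $(k/n)^{|S|}$. Hence

$$(k-s)^2\gamma^2\le\sum_l\alpha_l\,(l-s)^2(k/n)^l .$$

We use this with $k=\lfloor pn\rfloor$ for the two pairs $(p,s)=(\frac15,\frac2{13})$ and $(p,s)=(\frac35,\frac{18}{17})$. For $n\ge7$, both satisfy $s\le k/2$ and $k-s\ge p(n-6)$. So in both cases

$$(n-6)^2\gamma^2\le\sum_l\alpha_l\,(l-s)^2p^{\,l-2}.$$

Averaging these two inequalities with weights $\frac{3887}{8800}$ and $\frac{4913}{8800}$ gives

$$(n-6)^2\gamma^2\le\sum_l\alpha_l\Lambda(l),\qquad\Lambda(l)=\frac{23(13l-2)^2+17(17l-18)^2\,3^{l-2}}{8800\cdot5^{l-2}}.$$

Direct substitution shows that

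$$\Lambda(0)=\Lambda(2)=\Lambda(4)=2,\qquad\Lambda(1)<1.59,\qquad\Lambda(3)<1.98,\qquad\Lambda(5)<1.96 .$$

For $l\ge5$, passing from $l$ to $l+1$ multiplies the two summands of $\Lambda$ by at most $\frac15(\frac{76}{63})^2<1$ and $\frac35(\frac{84}{67})^2<1$, respectively. Thus $\Lambda(l)\le2$ for every integer $l\ge0$, and $(n-6)^2\gamma^2\le2$. □

This theorem also gives the order of the margin on grids whose sides are too short for Theorems 5.1 and 6.1 to do so.

COROLLARY 7.1. *On every grid $X$, orthants and boxes both have optimal margin $\Theta(1/\ln|X|)$. For $X=[n]^d$ with $n\ge2$,*

$$\gamma_{\max}(\mathrm{ORTHANTS}_X)=\frac1d\left(\frac\pi{2\ln n}+O\Big(\frac1{(\ln n)^2}\Big)\right),$$

$$\gamma_{\max}(\mathrm{BOXES}_X)=\frac1d\left(\frac\pi{2\sqrt2\,\ln n}+O\Big(\frac1{(\ln n)^2}\Big)\right).$$

*All hidden constants are absolute.*

*Proof.* Encode the two values of a Boolean variable by the points $(1,2)$ and $(2,1)$. The orthants with corners $(1,2)$, $(2,1)$ and $(2,2)$ then represent the two literals and the absence of the variable. So $\mathrm{MONOMIALS}_{\lfloor d/2\rfloor}$ is a submatrix of $\mathrm{ORTHANTS}_X$, which is a submatrix of $\mathrm{BOXES}_X$.

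Theorem 7.1 and the trivial bound $\gamma_{\max}\le1$ give $d\le C/\gamma_{\max}$ for both classes. Theorems 5.1 and 6.1 then give $\ln|X|\le C/\gamma_{\max}$. Since $d\le\log_2|X|$, they also give $1/\gamma_{\max}\le C\ln|X|$. This proves the first assertion. The two formulas follow by multiplying the inequalities of those theorems by $\gamma_{\max}/\ln|X|=O((d\ln n)^{-2})$. □

## 8. Conclusion and Open Problems

The reciprocal margin of half intervals is additive under Cartesian products, up to a bounded error per factor. On grids with long sides, arbitrary boxes lose a further factor of $\sqrt2$. Monomials have optimal margin $\sqrt2/n+O(1/n^2)$.

Our results are asymptotic, whereas Forster et al. have an exact formula for half intervals. We do not know an exact formula for orthants in dimension $d\ge2$, or for monomials.

For a fixed side length $n$ and $d\to\infty$, the error term $O(d)$ has the same order as the main term. Theorem 7.1 finds the limit of $d\,\gamma_{\max}$ for boxes when $n=2$. The corresponding constants for $n\ge3$, and for orthants with any fixed $n$, remain to be determined.
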